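# A Fair Point of M Linear Objectives from O(√M) Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Pareto efficient point without feasible envy is usually computed one cost level at a time, which takes up to $M$ optimization steps for $M$ objectives. The classical way to do it in one step multiplies the bit length by $M$. We show that both costs can be avoided when the objectives are linear, the domain is a polytope and the data are integers. Our randomized algorithm finds the exact lexicographic min-max point by solving an expected $O(\sqrt M)$ linear programs, each as large as one min-max problem up to a logarithmic factor. With weights of $p$ bits on a problem of size $L$, the number of programs is $O(1+\sqrt{ML/p})$. For $p\ge L\ge 50M\log M$ we prove a lower bound of the same order for methods that see the problem only through a solver. For these methods, solving polynomially many programs in parallel lowers the bound on the number of rounds by at most a logarithmic factor.

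## 1 Introduction

We consider the linear multiple objective problem

$$\begin{aligned}&\text{Minimize}_x\ (f_1(x),\dots,f_M(x)),\qquad f_i(x)=c_ix+d_i,\\&\text{Subject to } x\in Z=\{x\in\mathbb R^n: Ax\le b\}.\end{aligned}\tag{1}$$

Here $M\ge2$, all data are integers, $A$ has $J$ rows, and $Z$ is nonempty and bounded. Let $C$ be the matrix with rows $c_i$, and let $\Delta$ be the largest absolute subdeterminant of $A$ stacked on $C$. As usual in exact linear programming, we are given an integer bound on the *size* of the problem,

$$L\ \ge\ \log\Delta+\log\max(1,\|b\|_\infty,\|d\|_\infty)+J+M\log M .$$

Logarithms are in base 2. Similarly, the size of a linear program is the sum of its number of rows and the bit lengths of its largest right-hand side and largest subdeterminant (objective row included). Apart from the factor $\log M$ in the last term, $L$ can be taken to be of the order of the size of the program $\min_Z\max_if_i$.

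Problem (1) usually has many Pareto efficient points. Kizilkale [1] proposed to choose one that is free of *feasible envy*, and gave a sequential algorithm with a bound of $2M^2$ optimization steps for strictly quasi-convex costs. On (1), the points that this algorithm cannot improve are the lexicographic min-max points. Max-min fair flows [2] and the nucleolus [3] are examples. We ask how many optimization steps such a point really needs.

There are two classical exact methods. The first fixes one cost level at a time [2, 3, 4] and needs up to $\min(M,n+1)$ linear programs. The second solves one program with rapidly decreasing weights on the sorted costs [5, 6]. Weights that are safe for all instances take on the order of $L$ bits per level. Combining the two methods gives $O(1+ML/p)$ programs with weights of $p$ bits. Namyar et al. [7] met both obstacles in traffic engineering and turned to approximation. Other approximate methods are studied in [8, 9].

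We replace $ML/p$ by its square root.

- An expected $O(1+\sqrt{ML/p})$ programs of size $O(L+p)$ solve (1) exactly (Theorem 1). For $p=L$ this is $O(\sqrt M)$. We know of no published sublinear bound for programs of this size.
- If programs can be solved in parallel and may be given by separation algorithms, then $O(\sqrt{\min(M,n)})$ rounds with weights of $O(L)$ bits suffice, without randomness (Theorem 2).
- For $p\ge L\ge50M\log M$, no method that sees (1) only through a solver can improve on the order $\sqrt{ML/p}$, whatever linear programs with subdeterminants at most $2^p$ it uses (Theorem 3).

Section 2 defines fairness and the price of an envy. Section 3 gives the algorithm, and Section 4 gives its analysis and the lower bound.

## 2 Fairness

We view each index $i$ as an agent with cost $f_i$, so a poorer agent has a higher cost. In [1], an agent feasibly envies a richer one if she can be helped at the expense of that agent alone, without raising that agent's cost above her present cost. We use the stronger form of fairness in which several richer agents may pay.

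**Definition 1.** *Fair Point. A point $x\in Z$ is fair if there are no $i$ and $y\in Z$ such that $f_i(y)<f_i(x)$ and $f_j(y)\le\max(f_i(x),f_j(x))$ for every $j$.*

A fair point is Pareto efficient and feasibly fair in the sense of [1]. An improving step of the algorithm in [1] provides a pair $(i,y)$ as above. Conversely, a short move towards such a $y$ is an improving step.

Let $\theta(x)=(\theta_1(x),\dots,\theta_M(x))$ list the costs from largest to smallest. The next lemma is known [2], and we include its short proof.

**Lemma 1.** *All fair points have the same cost vector, and they are exactly the lexicographic minimizers of $\theta$ on $Z$.*

*Proof.* A lexicographic minimizer $x$ exists by compactness. Suppose $(i,y)$ shows that $x$ is not fair. At the midpoint of $x$ and $y$, no cost that was at least $f_i(x)$ has increased, $f_i$ has decreased, and all other costs are still below $f_i(x)$. So $\theta$ has decreased lexicographically, a contradiction.

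Now let $x$ and $y$ be fair with different cost vectors. Among the agents whose costs differ, choose $i$ with $\max(f_i(x),f_i(y))$ largest, and say $f_i(x)>f_i(y)$. Then $(i,y)$ shows that $x$ is not fair. $\square$

### 2.1 The Price of Feasible Envy

Suppose two people share a cake, and passing one crumb to the poorer costs the richer $H$ crumbs. We call $H$ the *price* of this envy. Fairness asks for the transfer whatever its price. A weighted sum asks for it only if the poorer person weighs more than $H$ times as much as the richer. A price can be as large as $\Delta$, and we do not know between which ranks it will appear. This is why safe weights are so long.

We will see that prices cannot be high at many ranks at once. To state this, we first consider objectives whose order of priority is fixed.

**Definition 2.** *Ordered Problem. An ordered problem consists of a nonempty polytope $Q=\{z\in\mathbb R^D:Gz\le h\}$ with $N$ rows and linear objectives $o_1,\dots,o_R$, all with integer data. We put $Q_0=Q$ and let $Q_k$ be the set of minimizers of $o_k$ on $Q_{k-1}$. The goal is a point of $Q_R$. We write $\Gamma$ for the largest absolute subdeterminant of $G$ stacked on $o_1,\dots,o_R$.*

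Section 4 writes (1) as an ordered problem and proves our main result.

**Theorem 1.** *For every integer $p\ge1$, a randomized algorithm that never errs computes an exact fair point of (1) by solving an expected $O(1+\sqrt{ML/p})$ linear programs. Each has $O(J+M\log M)$ rows and size $O(L+p)$. For each program the algorithm needs an optimal vertex and one inversion of its basis matrix. In particular, an expected $O(\sqrt M)$ programs of size $O(L)$ suffice.*

## 3 The Algorithm

The algorithm tries to settle a whole interval of ranks $(s,t]=\{s+1,\dots,t\}$ with one weighted sum. It spreads its $p$ bits evenly over the interval, even when the resulting weights are unsafe. It then tests whether some rank up to $t$ can still be helped without hurting a poorer rank. If so, the answer is discarded and the interval is halved, which doubles the number of bits per rank.

**Algorithm 1** Weigh, Test and Split

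---

**Input:** An ordered problem and an integer $p\ge1$.
**Output:** A point $z\in Q_R$.
**Initialize:** Call Solve$(0,R)$. The variable $z$ is global, and is not read when $s=0$.

Solve$(s,t)$:

1. Set $\rho=2^{\lfloor p/(t-s)\rfloor}$.
2. Set $z'$ to an optimal solution of
$$\text{Minimize }\sum_{k=s+1}^{t}\rho^{\,t-k}o_ky\quad\text{subject to } y\in Q,\ \ o_ky\le o_kz\text{ for }k\le s.$$
3. Test whether $z'\in Q_t$. If so, set $z=z'$ and return.
4. Otherwise put $s'=\lfloor(s+t)/2\rfloor$, call Solve$(s,s')$, and then call Solve$(s',t)$.

---

All weights are integers of value at most $2^p$. We give implementations of the test in the next section.

## 4 Analysis

If $z\in Q_s$ when Solve$(s,t)$ is called, then the feasible set in step 2 is $Q_s$. The test always succeeds when $t=s+1$. By induction on $t-s$, the call ends with $z\in Q_t$, so the algorithm is correct. We say that an interval *fails* if its test does.

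### 4.1 High Prices Are Rare

The following lemma is the main step. It charges all failures to a single determinant. Jiang [10] also spreads one determinant bound over many dimension reductions, by a different argument that uses lattices and cutting planes.

**Lemma 2.** *If pairwise disjoint intervals $I_1,\dots,I_F$ fail with ratios $\rho_1,\dots,\rho_F\ge2$, then $\prod_{j=1}^F(\rho_j-1)\le\Gamma$.*

*Proof.* A *basis* $B$ is a set of $D$ independent rows of $G$. Put $z_B=G_B^{-1}h_B$, and call $B$ feasible if $z_B\in Q$. For $e\in B$ let $\delta^e$ be the corresponding column of $-G_B^{-1}$, and let $a^e_k=o_k\delta^e$. Every $y\in Q$ satisfies

$$o_ky=o_kz_B+\sum_{e\in B}\lambda_e(y)\,a^e_k,\qquad\text{where }\lambda_e(y)=h_e-G_ey\ge0.\tag{2}$$

The *lead* of $e$ is the first $k$ with $a^e_k\neq0$, or $\infty$ if there is none.

Choose $\varepsilon>0$ so small that, for every basis and every $e$ with finite lead, $\sum_k\varepsilon^ka^e_k$ has the sign of its first nonzero term. Fix a feasible basis $B$ with nonnegative reduced costs for the objective $\sum_k\varepsilon^ko_k$. Then every vector $a^e$ is lexicographically nonnegative. Induction on $k$ in (2) shows that a point $y\in Q$ lies in $Q_k$ exactly when $\lambda_e(y)=0$ for all $e$ with lead at most $k$. In particular $z_B\in Q_R$.

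Suppose $I=(s,t]$ fails with ratio $\rho\ge 2$. Its point $z'$ lies in $Q_s\setminus Q_t$, and its weighted value is at most that of $z_B$. By (2),

$$\sum_{e:\ \mathrm{lead}(e)\in I}\lambda_e(z')\sum_{k\in I}\rho^{\,t-k}a^e_k\le0 ,$$

and at least one $\lambda_e(z')$ in this sum is positive. So the inner sum is nonpositive for some $e$ with lead $k\in I$. This gives $0<a^e_k\le\sum_{i=k+1}^{t}\rho^{\,k-i}(-a^e_i)$. Since $\sum_{i>k}\rho^{\,k-i}\le1/(\rho-1)$, there is a $k'\in I$ with $k'>k$ and

$$-a^e_{k'}\ge(\rho-1)\,a^e_k.\tag{3}$$

Thus moving along $-\delta^e$ helps rank $k$ and charges rank $k'$ a price of at least $\rho-1$.

Number the intervals from left to right, and choose such a triple $(e_j,k_j,k_j')$ for each $I_j$. The $e_j$ are distinct because their leads are. Let $X$ be the matrix $G_B$ with row $e_j$ replaced by $o_{k_j}$ for every $j$. Define $X'$ in the same way with $o_{k'_j}$. Multiplying by $-G_B^{-1}$ turns each unchanged row into a negative unit vector, so

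$$\frac{|\det X|}{|\det G_B|}=\Big|\det\big(a^{e_j}_{k_i}\big)_{i,j\le F}\Big|,\qquad\frac{|\det X'|}{|\det G_B|}=\Big|\det\big(a^{e_j}_{k'_i}\big)_{i,j\le F}\Big| .$$

For $i<j$, both $k_i$ and $k_i'$ come before the lead of $e_j$. Both matrices on the right are therefore triangular, and $\det X$ is a nonzero integer. By (3),

$$\prod_j(\rho_j-1)\le\prod_j\frac{|a^{e_j}_{k_j'}|}{a^{e_j}_{k_j}}=\frac{|\det X'|}{|\det X|}\le\Gamma.\qquad\square$$

There are few long intervals, and by Lemma 2 few short intervals fail. Balancing these two facts gives the square root.

**Lemma 3.** *If $\Lambda\ge\max(R,\log\Gamma)$, then step 2 is executed at most $1+23\sqrt{R\Lambda/p}$ times.*

*Proof.* Let $R'<2R$ be the least power of two that is at least $R$. The intervals at recursion depth $i$ are disjoint, number at most $2^i$, and have length at most $m=R'/2^i$. Let $F(m)$ count those that fail. Then $F(m)\le R'/m$.

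We also have $F(m)\le4m\Lambda/p$. For $m>p/4$ this follows from $F(m)\le R\le\Lambda$. For $m\le p/4$, every ratio at this depth satisfies $\rho-1\ge2^{\lfloor p/m\rfloor-1}\ge2^{p/(2m)}$, so Lemma 2 gives $F(m)\le2m\Lambda/p$.

Put $m_0=\frac12\sqrt{R'p/\Lambda}$. We use the first bound for $m\ge m_0$ and the second for $m<m_0$. Summing over powers of two,

$$\sum_mF(m)\le\frac{2R'}{m_0}+\frac{8m_0\Lambda}{p}=8\sqrt{R'\Lambda/p}.$$

Each failure creates two calls, and $16\sqrt2<23$. $\square$

### 4.2 Proof of Theorem 1

We sort the costs inside the linear program with a sorting network. This device is known, see [11] and, for fairness, [7].

**Lemma 4.** *Problem (1) can be written as an ordered problem with $R=M$, $N=O(J+M\log M)$, and $\Gamma,\|h\|_\infty\le2^{O(L)}$, such that the $x$-part of every point of $Q_M$ is fair.*

*Proof.* Take a network with $S=O(M\log M)$ comparators that sorts in decreasing order [12]. The variables are $x$ and one variable for each wire segment. Input wire $i$ is required to be at least $f_i(x)$. A comparator with inputs $y,y'$, upper output $y^+$ and lower output $y^-$ contributes the rows

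$$y^+\ge y,\qquad y^+\ge y',\qquad y^++y^-\ge y+y'.$$

All wire variables are restricted to $[-2^{3L},2^{3L}]$, which contains every cost by Cramer's rule. The objective $o_k$ is the $k$th output wire.

Given a point of $Q$, label the inputs of the $k$ largest costs by 1 and the other inputs by 0, and let the network sort these labels. The sum of the variables labelled 1 does not decrease at any comparator. Hence $o_1+\dots+o_k\ge\theta_1(x)+\dots+\theta_k(x)$. For every $x\in Z$, sorting the true costs gives equality for all $k$. Lexicographic order is unchanged by passing to partial sums, so by Lemma 1 the points of $Q_M$ have a fair $x$-part.

Each input row is a sum of a row of $C$ and a signed unit vector. The three rows of a comparator are sums of 2, 2 and 4 signed unit vectors. The bounds and objectives are signed unit vectors. Multilinearity gives $\Gamma\le2^M16^S\Delta$. $\square$

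The test in step 3 is easy at a nondegenerate vertex. We remove degeneracy by a random version of the classical perturbation [13]. Fix an integer $\Lambda=O(L)$ with $\Lambda\ge\max(N,M,\log\Gamma)$. Choose $\xi$ uniformly from $\{1,\dots,2^{N+1}\}^N$ and put

$$Q'=\{z:Gz\le2^{4\Lambda}h+\xi\}.$$

This is a polytope, and it contains $2^{4\Lambda}Q$.

**Lemma 5.** *Every feasible basis of $Q'$ is feasible for $Q$. With probability at least $1/2$, every vertex of $Q'$ has exactly $D$ tight rows.*

*Proof.* Let $T$ consist of a basis $B$ and one more row $e$, listed last. The slack of $e$ at the basic point of $Q'$ is

$$\frac{2^{4\Lambda}\det(G_T\,|\,h_T)+\det(G_T\,|\,\xi_T)}{\det G_B},$$

and the corresponding slack for $Q$ is $\det(G_T\,|\,h_T)/\det G_B$. We have $|\det(G_T\,|\,\xi_T)|\le N2^{N+1}\Gamma<2^{4\Lambda}$. Since $\det(G_T\,|\,h_T)$ is an integer, a negative slack for $Q$ stays negative for $Q'$. This proves the first claim.

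The slack for $Q'$ is a nonconstant affine function of $\xi_e$, so it vanishes with probability at most $2^{-N-1}$. Whether it vanishes depends only on the set $T$, and there are at most $2^N$ such sets. $\square$

*Proof of Theorem 1.* Run Algorithm 1 on $Q'$, taking an optimal vertex in step 2. The feasible set there is a face of $Q'$, so $z'$ is a vertex of $Q'$. If it has more than $D$ tight rows, start again with a new $\xi$.

Otherwise its tight rows form a basis $B$, and every $\delta^e$ is a feasible direction at $z'$. By (2), $z'\in Q'_t$ exactly when $(a^e_1,\dots,a^e_t)$ is lexicographically nonnegative for all $e\in B$. These numbers are read from $G_B^{-1}$.

The last test of a completed run has $t=M$ and succeeds. Its basis is feasible for $Q$ by Lemma 5, and its vectors $a^e$ do not depend on the right-hand side. So (2) shows that $G_B^{-1}h_B\in Q_M$, and Lemma 4 gives a fair point. Each run solves $O(1+\sqrt{ML/p})$ programs by Lemma 3, and the expected number of runs is at most two.

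Each program has at most $N+M$ rows and subdeterminants at most $M2^p\Gamma$. Since $z$ is a vertex, the right-hand sides have $O(L)$ bits and a common denominator at most $\Gamma$. Scaling the variables clears this denominator, so the size is $O(L+p)$. $\square$

### 4.3 Parallel Rounds

A *round* is a set of programs that can be solved independently of each other. If we count rounds, we can drop the randomness and replace $M$ by the rank of $C$.

**Theorem 2.** *Let $r\ge1$ be the rank of $C$ and let $\Lambda=\log\Delta+r\log(2r)$. For every integer $p\ge1$, a deterministic algorithm computes a fair point of (1) in $O(1+\sqrt{r\Lambda/p})$ rounds of at most $r$ linear programs. The programs have $n+r$ variables and subdeterminants at most $r2^{\Lambda+p}$. They may have exponentially many rows, but a violated row can be found in polynomial time.*

*Proof.* For $k\le r$, let $S_k(x)$ be the largest total cost of $k$ agents whose rows $c_i$ are linearly independent, and put $S_0=0$. These functions are convex, and the greedy algorithm evaluates them [14].

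We claim that every lexicographic minimizer of $S=(S_1,\dots,S_r)$ is fair. Otherwise there are a fair $x^*$ and an $x\in Z$ with $f(x)\ne f(x^*)$ and $S(x)\le_{\rm lex}S(x^*)$. By convexity both properties persist as $x$ moves towards $x^*$. So we may assume that all strict inequalities between costs at $x^*$ also hold at $x$.

Let $\tau$ be the largest cost at $x^*$ of an agent whose cost differs at $x$. Since $x^*$ is fair, some $j$ has $f_j(x)>f_j(x^*)=\tau$. Let the rows of the agents with cost above $\tau$ at $x^*$ have rank $k-1$. These agents keep their costs and remain the poorest at $x$. By the greedy rule, $S_1,\dots,S_{k-1}$ agree at the two points. The row $c_j$ is outside the span of their rows, because $c_j(x-x^*)\ne0$. Hence

$$S_k(x)\ge S_{k-1}(x^*)+f_j(x)>S_{k-1}(x^*)+\tau=S_k(x^*),$$

a contradiction.

Now take the ordered problem with variables $x\in Z$ and $y_1,\dots,y_r$, and with objectives $o_k=y_k$. Its further rows are $y_k\le r2^{3L}$ and $y_k\ge\sum_{i\in T}f_i(x)$ for every independent set $T$ of $k$ agents. The greedy algorithm finds a violated row.

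Each row has at most one nonzero entry, equal to $\pm1$, in the $y$-columns. In a nonsingular square submatrix, eliminate the $y$-columns by pivoting. Each remaining row is, on the remaining columns, a row of $A$ or a sum of at most $2r$ rows $\pm c_i$. At most $r$ rows are of the second kind, since they are independent. So $\Gamma\le(2r)^r\Delta=2^\Lambda$, and Lemma 3 applies.

Finally, by induction on $k$, a point $z'\in Q_s$ lies in $Q_t$ exactly when, for every $k\in(s,t]$, it minimizes $o_k$ on $\{y\in Q:o_jy\le o_jz'\text{ for all }j<k\}$. These programs form one round. Each execution of steps 2 and 3 therefore takes two rounds. $\square$

For the nucleolus of an $n$-player game with integer values we have $r\le n$ and $\Delta\le n^{n/2}$. So $O(\sqrt n)$ rounds of such programs, with weights of $O(n\log n)$ bits, are enough.

### 4.4 A Lower Bound

We now show that a different choice of linear programs cannot beat the square root.

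**Definition 3.** *Black-Box Method. A black-box method knows $M$ and $L$ and learns about (1) only through calls. A call of precision $p$ is a linear program in the cost vector $u$ and any number of auxiliary variables. Its matrix, objective row included, is integral with subdeterminants at most $2^p$ in absolute value, and its right-hand side is arbitrary. The solver adds the condition $u\in f(Z)$ and returns an optimal solution of its choice, or reports infeasibility or unboundedness. An informative solver also returns the cone of feasible directions of $f(Z)$ at $u$.*

This cone shows every feasible envy at $u$ together with its price.

Algorithm 1 on the unperturbed polytope of Lemma 4 is a deterministic black-box method of precision $O(L+p)$. Lexicographic optimality on a convex set is a local property, so the cone decides the test. With an informative solver the method therefore makes $O(1+\sqrt{ML/p})$ calls. With a plain solver and the test from Section 4.3, it takes $O(1+\sqrt{ML/p})$ rounds of at most $M$ calls.

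**Theorem 3.** *Let $p\ge L\ge50M\log M$. Suppose a randomized black-box method of precision $p$ outputs the fair cost vector with probability at least $1/2$, for every problem of size at most $L$ and every correct solver. Then in the worst case:*

*(a) If it makes at most $q$ calls per round, it needs at least $\lfloor\sqrt{ML/(68p)}\rfloor/(4\log q+12)$ rounds, even with an informative solver.*

*(b) If the solver is not informative, it needs at least $(M-3)L/(34p)$ calls.*

The instances hide a chain of secrets that must be found in order, a pattern familiar from parallel lower bounds such as [15]. Take $1\le K\le M/2$, and put $m=\lfloor M/K\rfloor$, $g=\lfloor L/(4K)\rfloor$ and $H=2^g+1$. The first $Km$ agents form $K$ consecutive blocks of $m$ agents. Block $\ell$ has a secret $k_\ell\in\{1,\dots,m-1\}$.

The variables are $v\in[0,H]^M$ and $\alpha_\ell,\beta_\ell\ge0$ for $\ell\le K$. Writing $v_{\ell,j}$ for the $j$th coordinate of block $\ell$, the other constraints are

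$$\alpha_1+\beta_1\ge1,\qquad\alpha_{\ell+1}+\beta_{\ell+1}\ge2\beta_\ell-1\quad(\ell<K),\tag{4}$$

$$v_{\ell,j}\ge\alpha_\ell+\sigma_{\ell,j}\beta_\ell,\qquad\sigma_{\ell,j}=\begin{cases}1&j<k_\ell,\\0&j=k_\ell,\\H&j>k_\ell.\end{cases}\tag{5}$$

The costs are $f_i=v_i+2H(M-i)$. Their order never changes, so the fair point minimizes $v$ lexicographically.

The choice $\alpha_\ell=0$, $\beta_\ell=1$, $v_{\ell,j}=\sigma_{\ell,j}$ for all $\ell,j$ is feasible. If $\alpha_\ell+\beta_\ell\ge1$, no smaller values are possible in the first $k_\ell$ places of block $\ell$. Moreover $v_{\ell,k_\ell}=0$ then forces $\beta_\ell=1$. This fixes the rest of the block and gives $\alpha_{\ell+1}+\beta_{\ell+1}\ge1$. By induction the fair point has $v_{\ell,j}=\sigma_{\ell,j}$, so its cost vector reveals every secret.

The instance has at most $6M$ rows. After the $\beta$-columns are divided by $H$, each row has 1-norm at most 4. Expanding along these rows gives $\Delta\le H^K2^{12M}$. The size is thus at most $2Kg+21M+M\log M\le L$. The same expansion shows that these rows together with a call have subdeterminants at most $2^{L+p}\le2^{2p}$.

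**Lemma 6.** *For each call and each $\ell$ there are an answer and a set $E_\ell$ of at most $17pK/L$ positions, both depending only on the call and $k_1,\dots,k_{\ell-1}$, with the following property. If $k_\ell\notin E_\ell$, then the answer is correct, and its cone depends only on the call and $k_1,\dots,k_\ell$.*

*Proof.* Let $V$ be the set of feasible vectors $v$. Define $V^+$ by deleting the variables $\alpha_i,\beta_i$ for $i>\ell$ and all rows that contain them. Define $V^-$ by also deleting $\beta_\ell$, that is, by setting it to 0. Then $V^-\subseteq V\subseteq V^+$. The system for $V^-$ does not involve $k_\ell,\dots,k_K$.

Fix an answer to the call on $V^-$. If it is "unbounded", it is correct on $V$ and we take $E_\ell$ empty. Otherwise fix a basic optimal dual solution, or an extreme Farkas certificate if the call is infeasible. Let $w_1,\dots,w_m\ge0$ be its multipliers on the rows (5) of block $\ell$. By Cramer's rule, any two nonzero multipliers have ratio at most $2^{2p}$. Put

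$$E_\ell=\Big\{k: w_k>2^g\sum_{j>k}w_j\Big\}.$$

Along $E_\ell$ the multipliers are positive and drop by a factor of more than $2^g$ at each step. Since $g\ge L/(8K)$, we get $|E_\ell|\le1+2p/g\le17pK/L$.

Let $\mu$ be the multiplier of the row of (4) that contains $\alpha_\ell$. The dual constraint of $\alpha_\ell$ gives $\mu\le\sum_jw_j$. If $k_\ell\notin E_\ell$, then $\sum_jw_j\le\sum_j\sigma_{\ell,j}w_j$, so the dual constraint of the deleted variable $\beta_\ell\ge0$ holds too. The certificate is then valid on $V^+$, and the answer is correct on $V$.

Let $v\in V^-$ be the returned point. Row (5) with $j=m$ gives $\beta_\ell\le1$ in the system for $V^+$. So the midpoint of $v$ and any point of $V^+$ can be represented with $\beta_\ell\le1/2$. Setting all later $\alpha_i,\beta_i$ to zero shows that this midpoint lies in $V$. Hence $V$ and $V^+$ have the same cone at $v$. $\square$

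*Proof of Theorem 3.* Choose the secrets independently and uniformly, and fix the random choices of the method.

(a) Take $K=\lfloor\sqrt{ML/(68p)}\rfloor$, which we may assume is positive. Then $m-1\ge M/(2K)\ge34pK/L$. Given the earlier secrets, the event $k_\ell\in E_\ell$ therefore has probability at most $1/2$. The solver gives the answer of Lemma 6 for the least $\ell$ with $k_\ell\notin E_\ell$. If there is no such $\ell$, it gives any correct answer.

In each round, disclose further secrets in order, until every call of the round has such an $\ell$ among the disclosed blocks or no secret is left. The answers are functions of the disclosed secrets, and the other secrets remain independent and uniform. A round discloses more than $j$ new secrets with probability at most $q2^{-j}$, so it discloses at most $\log q+3$ on average.

After at most $K/(4\log q+12)$ rounds, Markov's inequality shows that all $K$ secrets have been disclosed with probability at most $1/4$. Otherwise the method must guess $k_K$ among $m-1\ge34$ values. It succeeds with probability at most $1/4+1/34<1/2$.

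(b) Take $K=1$. Run the method against the answers of Lemma 6, which now depend on no secret. After $T$ calls, the sets $E_1$ cover at most $17pT/L$ positions. For every other value of $k_1$ this run is the true one, and its output is correct for at most one such value. Hence $(17pT/L+1)/(M-1)\ge1/2$, which is the stated bound. $\square$

## 5 Conclusion

For linear objectives with integer data on a polytope, an exact fair point can be found with an expected $O(\sqrt M)$ linear programs of essentially the original size. The saving comes from testing for feasible envy. With calls of precision $O(L)$, a black-box method needs on the order of $M$ calls if it sees only optimal solutions, and on the order of $\sqrt M$ if it also sees the envy that remains at them.

These are bounds for exact arithmetic, and we have not tested the algorithm in floating point. The lower bound does not cover algorithms that inspect $A$ and $C$. We do not know whether the randomness in Theorem 1 can be removed without increasing the number or the size of the programs.
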